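\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rej}{\operatorname{rej}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Stability of robust adaptive Metropolis]{Stability of the robust adaptive Metropolis algorithm for targets with regular contours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

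\begin{abstract}
The robust adaptive Metropolis (RAM) algorithm of Vihola [Stat. Comput. 22 (2012) 997--1008] learns the shape of a random walk proposal from the acceptance probabilities. Its strong law of large numbers was established only on the event that the eigenvalues of the adapted matrix stay away from zero and infinity. This paper shows that the event has probability one for every positive, continuously differentiable target with regular contours and at least exponentially decaying tails, when the step sizes are non-increasing and square summable. The result concerns the unmodified algorithm, and holds in every dimension, for every target acceptance rate and from every initial value. It requires no convexity and no upper bound on the derivatives of the log-density. The strong law follows, and the adapted matrix converges to the set of stable points without any symmetry of the target.
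\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo method for a probability density $\pi$ on $\R^d$ is valid if its output $(X_n)_{n\ge1}$ satisfies
\begin{equation}\label{eq:slln}
 \frac1n\sum_{k=1}^n f(X_k)\xrightarrow{n\to\infty}\int_{\R^d}f(x)\pi(x)\,\ud x
 \qquad\text{almost surely.}
\end{equation}
For the random walk Metropolis algorithm with a fixed proposal this is classical \cite{tierney}. Adaptive algorithms, starting from \cite{haario}, tune the proposal during the simulation. Their theory usually keeps the tuning parameter in a compact set, or enforces stability by reprojections \cite{andrieu-moulines}.

The robust adaptive Metropolis (RAM) algorithm of Vihola \cite{ram} stretches or shrinks the proposal in the direction of the latest increment, according to whether the acceptance probability was above or below a target value $\alpha_*$. Let $\Omega_0$ be the event that the eigenvalues of the adapted matrices are bounded away from zero and infinity. The main validity result \cite[Theorem 17]{ram} gives \eqref{eq:slln} on $\Omega_0$, for targets that either have bounded support, or have super-exponential tails and regular contours in the sense of Jarner and Hansen \cite{jarner-hansen}. If the target is also elliptically symmetric and unimodal, the adaptation converges on $\Omega_0$ \cite[Theorem 18]{ram}. Whether $\P(\Omega_0)=1$ was left open.

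Stability without constraints is known for some related algorithms. Saksman and Vihola \cite{saksman-vihola} treat the adaptive Metropolis algorithm with a lower bound on the covariance. Vihola \cite{asm} treats the adaptation of a single scale, for $\alpha_*<1/2$ and contours with uniformly continuous normals. Andrieu, Tadi\'c and Vihola \cite{atv} obtain recurrence for algorithms of both types by combining drift conditions. For RAM, the strong law in \cite[Corollary 17]{laitinen} constrains the eigenvalues, and the general criterion of \cite{chotard} assumes tightness of the state and the parameter. The recent paper \cite{wang} reports that stability is unproved even for the standard Gaussian target when $d\ge2$.

Here we prove that $\P(\Omega_0)=1$ for the whole Jarner--Hansen class, with square summable step sizes. We also weaken super-exponential decay to exponential decay, and obtain convergence to the set of stable points without symmetry. The proof of stability uses no drift condition for the Metropolis kernels. It rests on the observation that the joint process of the state and the matrix almost preserves an explicit measure, and that the resulting production of entropy is paid for by a decrease in the eccentricity of the proposal.

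Section \ref{sec:algorithm} recalls the algorithm and records two identities. Section \ref{sec:stable} studies the stable points for an arbitrary target. The main results are in Section \ref{sec:validity}, and Section \ref{sec:discussion} discusses their limitations. The appendices contain their proofs.

\section{Algorithm}\label{sec:algorithm}

As in \cite[Assumption 12]{ram}, the proposal density $q$ is either standard Gaussian or Student, $q(z)\propto(1+\|z\|^2)^{-(d+\nu)/2}$ with $\nu>0$. It is thus the density of $\Theta Z$, where $Z\sim N(0,I)$ is independent of $\Theta>0$, and $\Theta\equiv1$ or $\Theta^{-2}\sim\chi^2_\nu$. In both cases, for some $\beta\in(0,1/2]$,
\begin{equation}\label{eq:theta}
 \E\Theta^{-1}+\E\Theta^{2\beta}<\infty,\qquad
 \P(\Theta>r)\le C\,\P(r<\Theta\le 2r)\quad\text{for }r\ge1.
\end{equation}
Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $\hat x=x/\|x\|$, $v=\hat Z$ and $\alpha(x,y)=\min\{1,\pi(y)/\pi(x)\}$. The cone of positive definite matrices is $\Sp$, and $g_R$ is the density of $N(0,R)$.

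Let $\alpha_*\in(0,1)$, $\eta_n\in(0,1]$ and $(X_1,R_1)\in\R^d\times\Sp$ with $\pi(X_1)>0$. For $n\ge2$, with independent copies $(\Theta_n,Z_n)$ of $(\Theta,Z)$ and $v_n=\hat Z_n$,
\begin{enumerate}[({R}1)]
\item set $Y_n=X_{n-1}+\Theta_nR_{n-1}^{1/2}Z_n$,
\item set $X_n=Y_n$ with probability $\alpha_n=\alpha(X_{n-1},Y_n)$, and $X_n=X_{n-1}$ otherwise,
\item set $R_n=R_{n-1}^{1/2}\big(I+\eta_n(\alpha_n-\alpha_*)v_nv_n^T\big)R_{n-1}^{1/2}$.
\end{enumerate}
The original formulation uses the Cholesky factor $S_n$ of $R_n=S_nS_n^T$. Since $q$ is spherically symmetric, this does not change the law of the Markov chain $(X_n,R_n)$.

We measure the size and the eccentricity of $R\in\Sp$ by
\begin{gather*}
 s_+=(\tr R)^{1/2},\qquad s_-=(\tr R^{-1})^{-1/2},\qquad \sigma=\frac{s_-}{1+s_-},\\
 \kappa=s_+/s_-,\qquad D=\log\det R-2d\log s_-.
\end{gather*}
The eigenvalues of $R$ lie in $[s_-^2,s_+^2]$, so $D\ge0$ and $1\le\kappa^2\le de^D$. The matrices $P_+=s_+^{-2}R$ and $P_-=s_-^2R^{-1}$ have unit trace. By the Sherman--Morrison formula, the increments of $\log\det R$ and of $2\log s_\pm$ in (R3) are, respectively,
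\begin{equation}\label{eq:increments}
 \eta_n(\alpha_n-\alpha_*)+O(\eta_n^2)\qquad\text{and}\qquad
 \eta_n(\alpha_n-\alpha_*)v_n^TP_\pm v_n+O(\eta_n^2),
\end{equation}
uniformly in the state, where $P_\pm$ is evaluated at $R_{n-1}$.

The first identity describes how (R3) acts on the measure $m(\ud R)=(\det R)^{-(d+1)/2}\ud R$. With $w=Y_n-X_{n-1}$ and $e^\tau=1+\eta_n(\alpha_n-\alpha_*)$, the update reads
\begin{equation}\label{eq:map}
 R\mapsto R'=R+(e^\tau-1)\frac{ww^T}{w^TR^{-1}w}.
\end{equation}
Note that $w$ and $\tau$ are determined by $X_{n-1}$ and $Y_n$ alone.

\begin{proposition}\label{prop:jacobian}
For fixed $w\ne0$, $\tau\in\R$ and $\theta>0$, the map \eqref{eq:map} is a bijection of $\Sp$, and
\[
 g_{\theta^2R'}(w)\,m(\ud R')=J\,g_{\theta^2R}(w)\,m(\ud R),\qquad
 J=\exp\Big(-\frac{d\tau}2+\frac{1-e^{-\tau}}2\|z\|^2\Big),
\]
where $z=\theta^{-1}R^{-1/2}w$.
\end{proposition}
\begin{proof}
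The measure $m$ is invariant under $R\mapsto ARA^T$, so we may take $w$ to be the first basis vector. Then only $R_{11}$ changes, and the Schur complement $1/(R^{-1})_{11}$ is multiplied by $e^\tau$. Hence the map is a bijection with Jacobian $e^\tau$. It multiplies $\det R$ by $e^\tau$ and $w^TR^{-1}w$ by $e^{-\tau}$.
\end{proof}

The second identity expresses directional averages through averages over smaller scales. Let $\varsigma\in(0,1)$ be independent of everything else, with $\varsigma^d$ uniformly distributed.

\begin{proposition}\label{prop:direction}
Let $f$ be bounded and locally Lipschitz, and let $Q$ be a symmetric matrix. If the right hand side converges absolutely, then
\[
 d\,\E[f(Z)v^TQv]=\E[f(\varsigma Z)]\tr Q+\E[\nabla f(\varsigma Z)\cdot\varsigma QZ].
\]
The density of $\varsigma Z$ is at most $Cg_I(z)/\|z\|$.
\end{proposition}
\begin{proof}
Condition on $\|Z\|=r$, and apply the divergence theorem to $y\mapsto f(ry)Qy$ on the unit ball, where $\varsigma v$ is uniformly distributed. The density of $\varsigma Z$ equals $\frac d2g_I(z)\int_0^\infty e^{-t\|z\|^2/2}(1+t)^{-1}\ud t$, and $(1+t)^{-1}\le t^{-1/2}$.
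\end{proof}

\section{Stable points}\label{sec:stable}

In this section $\pi$ is an arbitrary density, with level sets $E_u=\{\pi>u\}$. The stable points are the zeros of the mean field
\[
 h(R)=\int H(x,R)\pi(x)\ud x,\qquad
 H(x,R)=R^{1/2}\,\E\big[\big(\alpha(x,x+\Theta R^{1/2}Z)-\alpha_*\big)vv^T\big]R^{1/2}.
\]
The mean acceptance rate in stationarity is $\alpha_*+\tr(R^{-1}h(R))$. By Plancherel's theorem,
\begin{equation}\label{eq:fourier}
 \int\alpha(x,x+z)\pi(x)\ud x=\int_0^\infty|E_u\cap(E_u-z)|\,\ud u=\E\cos(\Xi_0\cdot z),
\end{equation}
where $\Xi_0$ has density proportional to $\int_0^\infty|\widehat{\one_{E_u}}|^2\ud u$. This is the mechanism behind the known positivity of Metropolis kernels \cite{baxendale,rudolf-ullrich}. Put $\Xi=\varsigma\Theta\Xi_0$, with independent factors, and
\[
 \phi(R)=\E e^{-\Xi^TR\Xi/2},\qquad \Psi(R)=(\det R)^{1/2}\big(\phi(R)-\alpha_*\big).
\]
Both functions are smooth on $\Sp$. The use of $\Psi$ is analogous to the way in which maximising an intersection with an ellipsoid produces an isotropic measure in \cite{artstein}.

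\begin{theorem}\label{th:potential}
For every density $\pi$, the following hold.
\begin{enumerate}[(i)]
\item $h(R)=\frac2d(\det R)^{-1/2}R\,\nabla\Psi(R)\,R$. In particular, $\Psi$ increases strictly along the flow $\mathcal R_t$ of $\dot R=h(R)$, except at the stable points.
\item The sets $\{\Psi\ge c\}$, $c>0$, are compact in $\Sp$, and a stable point exists.
\item Every compact subset of $\Sp$ is contained in a compact $\mathcal K\subset\Sp$ such that $\mathcal R_T(\mathcal K)$ lies in the interior of $\mathcal K$ for some $T>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:direction} to $f(z)=\cos(\Theta\Xi_0\cdot R^{1/2}z)$ and use \eqref{eq:fourier}. This gives
\begin{equation}\label{eq:meanfield}
 d\,h(R)=\big(\phi(R)-\alpha_*\big)R-R\,\E\big[\Xi\Xi^Te^{-\Xi^TR\Xi/2}\big]R,
\end{equation}
which is (i). The flow is defined for all times because $-R\le h(R)\le R$.

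Since $\Xi$ has a density, $\phi(R)\to0$ as $\tr R\to\infty$. On $\{\Psi\ge c\}$ the trace is therefore bounded, and $\det R\ge c^2$. As $\phi(R)\to1$ when $R\to0$, the function $\Psi$ attains a positive maximum. This proves (ii).

Suppose that an orbit stays in $\{\Psi\le0\}$. By \eqref{eq:meanfield} it decreases to a semidefinite matrix $R_\infty$, and $R_\infty\ne0$ because $\phi\le\alpha_*$ along the orbit. By Fatou's lemma,
\[
 \limsup_{t\to\infty}\,d\tr\dot R\le-\E\big[\|R_\infty\Xi\|^2e^{-\Xi^TR_\infty\Xi/2}\big]<0,
\]
which is impossible. So the increasing open sets $\{\Psi\circ\mathcal R_T>0\}$ cover $\Sp$, and a given compact set $\mathcal K_0$ lies in one of them with $T>0$. By Sard's theorem, $\Psi$ has a regular value $c$ with $0<c<\min_{\mathcal K_0}\Psi\circ\mathcal R_T$. Then $\mathcal R_T$ maps $\mathcal K=\mathcal K_0\cup\{\Psi\ge c\}$ into $\{\Psi>c\}$.
\end{proof}

For the present proposals, the unimodality assumed in \cite[Theorem 7(ii)]{ram} is unnecessary.

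\begin{theorem}\label{th:elliptic}
If $\pi(x)$ is a function of $\|A^{-1}(x-x_0)\|$ for a non-singular matrix $A$, then the stable point is unique and proportional to $AA^T$.
\end{theorem}
\begin{proof}
By an affine change of variables, take $A=I$ and $x_0=0$. Then $\Xi$ is a mixture of uniform distributions on centred balls, so its density is $p(\|\cdot\|)$ with $p$ non-increasing. Let $R=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ be stable. By \eqref{eq:meanfield}, the integral $\int z_i^2e^{-\|z\|^2/2}p(\|R^{-1/2}z\|)\ud z$ does not depend on $i$. If $\tilde z$ is $z$ with the coordinates $i$ and $j$ exchanged, it follows that
\[
 \int(z_i^2-z_j^2)\big[p(\|R^{-1/2}z\|)-p(\|R^{-1/2}\tilde z\|)\big]e^{-\|z\|^2/2}\ud z=0.
\]
If $\lambda_i>\lambda_j$, the integrand is non-negative, and it is positive on a set of positive length in almost every ray. Hence $R=\lambda I$. The mean acceptance rate $\E e^{-\lambda\Theta^2\|\Xi_0\|^2/2}$ is strictly decreasing in $\lambda$, so it equals $\alpha_*$ only once.
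\end{proof}

\section{Validity}\label{sec:validity}

We use one condition on the target and one on the step sizes.

\begin{assumption}\label{a:target}
The density $\pi$ is positive and continuously differentiable, and
\[
 \limsup_{\|x\|\to\infty}\hat x\cdot\nabla\log\pi(x)<0,\qquad
 \limsup_{\|x\|\to\infty}\hat x\cdot\frac{\nabla\pi(x)}{\|\nabla\pi(x)\|}<0.
\]
\end{assumption}

\begin{remark}
Assumption 13(ii) of \cite{ram} is the \emph{super-exponential} case, where the first limit is $-\infty$. It allows any number of modes and arbitrarily steep tails. Assumption \ref{a:target} also covers, for instance, every positive $C^1$ log-concave density with bounded $\nabla\log\pi$, such as a proper logistic regression posterior under a flat prior.
\end{remark}

\begin{assumption}\label{a:step}
The sequence $\eta_n$ is non-increasing, $\sum_n\eta_n=\infty$ and $\sum_n\eta_n^2<\infty$.
\end{assumption}

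This includes the usual choices $\eta_n=\min\{1,Cn^{-\gamma}\}$ with $\gamma\in(1/2,1]$. When $\sum_n\eta_n<\infty$, stability is immediate from \eqref{eq:increments}.

\begin{theorem}\label{th:main}
Suppose Assumptions \ref{a:target} and \ref{a:step} hold. For every $\alpha_*\in(0,1)$ and every initial value,
\begin{enumerate}[(i)]
\item the eigenvalues of $(R_n)_{n\ge1}$ are almost surely bounded away from zero and infinity, that is, $\P(\Omega_0)=1$;
\item the strong law \eqref{eq:slln} holds for every bounded measurable $f$;
\item in the super-exponential case, \eqref{eq:slln} holds for every measurable $f$ such that $|f|\le C\pi^{-p}$ for some $p\in[0,1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:convergence}
Under Assumptions \ref{a:target} and \ref{a:step}, the limit points of $(R_n)$ almost surely form a compact connected set of stable points, and the mean acceptance rate at $R_n$ tends to $\alpha_*$. If $\pi$ is elliptically symmetric, $R_n$ converges almost surely to the matrix in Theorem \ref{th:elliptic}.
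\end{theorem}

The proofs are in Appendix \ref{app:proofs}. Their main step is to show that $(X_n,R_n)$ returns infinitely often to a compact set. The passage from recurrence to stability then follows a familiar scheme; see \cite{atv,benaim}.

Let us describe the idea of the main step. When $R_n$ is nearly singular, the chain need not be close to $\pi$, and the mean field says nothing about the adaptation. However, by Proposition \ref{prop:jacobian}, the chain produces little entropy relative to $\pi\otimes m$. This forces moves from $x$ to $y$ and from $y$ to $x$ to be about equally frequent, so that antisymmetric functions of the moves average out (Appendix \ref{app:equilibrium}). Deducing local equilibrium from entropy production is the method of Guo, Papanicolaou and Varadhan \cite{gpv} for hydrodynamic limits, and our $L^2$ estimate is modelled on the Feynman--Kac bounds used in that field \cite{kipnis-landim}. Up to antisymmetric terms and an error supported on a compact set of $x$, the eccentricity $D$ decreases at a rate that dominates the production of entropy (Appendix \ref{app:estimates}). Since $D\ge0$, the two estimates can be combined.

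\section{Discussion}\label{sec:discussion}

For targets with regular contours and exponential or lighter tails, the RAM algorithm needs no eigenvalue bounds or reprojections. The constants in the proof are not explicit, and no rate of convergence is obtained.

Two cases allowed by the conditional theorem of \cite{ram} are not treated here: targets with bounded support, and step sizes that are not square summable. Heavy-tailed targets also remain open, because Lemma \ref{lem:tails} uses a lower bound on $\|\nabla\log\pi\|$. Finally, if the stable points are not isolated, Theorem \ref{th:convergence} does not show that $R_n$ has a single limit.

\appendix

\section{Estimates for the mean acceptance probability}\label{app:estimates}

Assumptions \ref{a:target} and \ref{a:step} hold in all the appendices. Fix $\epsilon_0\in(0,1)$ and $r_0$ such that
\begin{equation}\label{eq:cone}
 -\hat x\cdot\nabla\pi(x)\ge\epsilon_0\max\{\pi(x),\|\nabla\pi(x)\|\}\qquad\text{for }\|x\|\ge r_0.
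\end{equation}
In this appendix the proposal $Y=x+R^{1/2}Z$ is Gaussian, $\alpha$ stands for $\alpha(x,Y)$, and $\pi_{xy}=\min\{\pi(x),\pi(y)\}$. We consider the following functions of $(x,R)$:
\begin{gather*}
 a=\E\alpha,\qquad b=\E\|\nabla_y\alpha(x,Y)\|,\qquad \delta=a-d\,\E[\alpha\,v^TP_-v],\\
 \Phi=\E\,a(x,\varsigma^2R),\qquad \Gamma=(1-\sigma)(\Phi-a),\qquad
 \Lambda_i=(-\partial_s)^ia(x,sR)\big|_{s=1}\quad(i=1,2).
\end{gather*}
The $\Lambda_i$ are bounded, and $\Lambda_1=\frac12\E[\alpha(d-\|Z\|^2)]\le da/2$. Integration by parts gives
\begin{equation}\label{eq:parts}
 \Phi-a=\int_0^1\Lambda_1(x,sR)s^{d/2-1}\ud s
 =\frac2{d+2}\Big(\Lambda_1+\int_0^1\Lambda_2(x,sR)s^{d/2-1}\ud s\Big).
\end{equation}

\begin{lemma}\label{lem:pointwise}
The following hold for all $(x,R)$.
\begin{enumerate}[(i)]
\item $a\ge c\,(\min\{1,s_-\}/s_+)^d$ and $1-a\le C\kappa^{d+1}\sigma(1+b)$.
\item $a\le C/(\pi(x)s_+)$.
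\item $\delta+\Gamma\le C\sigma(a+b)$.
\item If a Borel set $A$ meets every ray from the origin in length at most $l$, then $\P(Y\in A)\le Cl/s_-$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We use the cone of \cite{jarner-hansen}. If $\|x\|$ is large and $e$ is a unit vector within $\epsilon_0/2$ of $\hat x$, then $\pi(x-re)$ is non-decreasing in $r\in[0,1]$ by \eqref{eq:cone}. On bounded sets $\log\pi$ is Lipschitz. So, for every $x$ and $r\le1$, we have $\alpha(x,\cdot)\ge e^{-Cr}$ on a fixed proportion of the ball $B(x,r)$. For $r=\min\{1,s_-\}$ this set has probability at least $c(r/s_+)^d$, which is the first claim. The second is trivial if $s_->1$. Otherwise the Gaussian inequality $\E|f(Z)-\E f(Z)|\le C\E\|\nabla f(Z)\|$ \cite{pisier} gives
\[
 c\kappa^{-d}(e^{-Cs_-}-a)\le\E|\alpha-a|\le Cs_+b=C\kappa s_-b.
\]

(ii) We have $\pi(y)\le Ce^{-\epsilon_0\|y\|}$, and the component of $Y$ along the top eigenvector of $R$ has density at most $C/s_+$.

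(iii) Apply Proposition \ref{prop:direction} with $f(z)=\alpha(x,x+R^{1/2}z)$ and $Q=P_-$. Since $\|R^{1/2}P_-\|\le s_-$, we get $\delta\le-(\Phi-a)+Cs_-b$. Multiply this by $1-\sigma$ and add $\sigma\delta\le\sigma a$.

(iv) The law of $Y$ is a mixture of Gaussian densities $g$ with covariance $s_-^2I$. For a unit vector $e$ we have $g(re)r^{d-1}\le\int_0^\infty\|\nabla g(te)\|t^{d-1}\ud t$. Hence $\int_Ag\le l\int\|\nabla g\|\le Cl/s_-$.
\end{proof}

The remaining estimates hold only up to terms that cancel under detailed balance. Let $\rho(R,R')$ be the least $\rho$ with $e^{-\rho}R\le R'\le e^\rho R$. An \emph{envelope} of a function $\psi$ of $R$, and possibly of other variables, is a measurable $\psi^*\le\infty$ such that
\[
 |\psi(R)|\le\psi^*(R),\qquad |\psi(R')-\psi(R)|\le\rho(R,R')\psi^*(R)\quad\text{if }\rho(R,R')\le1/10.
\]

\begin{definition}
A function $V(x,R)$ is \emph{balanced} if $V=\E[\alpha\,\psi(x,Y,R)]$, where $\psi(x,y,R)=-\psi(y,x,R)$ and $\psi$ has an envelope with
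\[
 \sup_{x,R}\big(\E[\alpha\,\psi^*(x,Y,R)^4]\big)^{1/4}<\infty.
\]
We call this supremum the size of $V$. We write $f\preceq g$ if $f\le g+V$ for a balanced $V$.
\end{definition}

Balanced functions are bounded and form a vector space. They remain balanced when multiplied by a function of $R$ with a bounded envelope, such as $\sigma$.

If $V$ is balanced, then so is $\int_0^1V(x,sR)s^{d/2-1}\ud s$. Indeed, $V(x,sR)$ is represented by $\psi(x,y,sR)\,l_s$, where
\[
 l_s=\frac{g_{sR}(y-x)}{g_R(y-x)}=s^{-d/2}e^{-Q/2},\qquad Q=(s^{-1}-1)(y-x)^TR^{-1}(y-x).
\]
The function $l_s$ has the envelope $Cs^{-d/2}e^{-Q/8}$, whose fourth power is $Cs^{-3d/2}l_s$. So $V(x,sR)$ has size at most $Cs^{-3d/8}$, and Minkowski's inequality applies.

\begin{lemma}\label{lem:positive}
There are bounded $\Lambda_i^+\ge0$ such that $\Lambda_i-\Lambda_i^+$ is balanced, $i=1,2$. Consequently,
\begin{equation}\label{eq:positive}
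 \Lambda_1^+\preceq\frac{d+2}2\Gamma+\frac d2\sigma a
 \qquad\text{and}\qquad
 (1-\sigma)\int_0^1\Lambda_1^+(x,sR)s^{d/2-1}\ud s\preceq\Gamma.
\end{equation}
\end{lemma}
\begin{proof}
Generate $Y$ in two steps, $W\sim N(x,R/2)$ and $Y\sim N(W,R/2)$, and let $T$ be independent and uniform on $(0,\pi(x))$. The vectors $\xi=(R/2)^{-1/2}(x-W)$ and $\xi'=(R/2)^{-1/2}(Y-W)$ are independent standard Gaussians, and so are $Z=(\xi'-\xi)/\sqrt2$ and $Z'=(\xi'+\xi)/\sqrt2$.

Put $\gamma_1(\xi)=\xi$ and $\gamma_2(\xi)=\|\xi\|^2-d$. With $g=g_{I/2}$, the heat equation gives $\partial_sg_{sI}=\frac12\sum_j\partial_jg*\partial_jg$ and $\partial_s^2g_{sI}=\frac14\Delta g*\Delta g$ at $s=1$. Therefore
\[
 \Lambda_i=\E\big[\one\{Y\in E_T\}\,\gamma_i(\xi)\cdot\gamma_i(\xi')\big].
\]
Let $p=\P(Y\in E_T\mid T,W)>0$ and $\mu=\E[\gamma_i(\xi')\mid T,W,Y\in E_T]$. These are functions of $(T,W,R)$ and do not involve $x$. Conditioning on $(T,W)$ shows that
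\[
 \Lambda_i=\E[p\|\mu\|^2]+\E\big[\one\{Y\in E_T\}\,\mu\cdot(\gamma_i(\xi)-\gamma_i(\xi'))\big].
\]
Define $\Lambda_i^+=\E[p\|\mu\|^2]$, which is at most $\E\|\gamma_i(\xi')\|^2$. The second term is $\E[\alpha\psi]$, where $\psi(x,y,R)$ is the mean of $\mu\cdot(\gamma_i(\xi)-\gamma_i(\xi'))$ over independent $T$ uniform on $(0,\pi_{xy})$ and $W\sim N(\frac{x+y}2,R/4)$. Exchanging $x$ and $y$ exchanges $\xi$ and $\xi'$, so $\psi$ is antisymmetric.

It remains to find an envelope. The construction commutes with linear changes of coordinates and the following bounds do not depend on $\pi$, so take $R=I$. Let $\rho(I,R')\le1/10$, and keep $x,y,T,W$ fixed. Differentiation under the integral shows that $\mu(R')$ and its derivative are bounded by a multiple of the mean of $1+\|y'-W\|^4$, where $y'\sim N(W,R'/2)$ is conditioned on $E_T$. By H\"older's inequality this mean is at most $Cp(R')^{-1/16}$. By the Cauchy--Schwarz inequality $p\le Cp(R')^{1/2}$. So $\mu$ has the envelope $Cp^{-1/8}$. The likelihood ratio of $W$ under $R'$ and under $I$ has the envelope $Ce^{\|Z'\|^2/20}$. By Jensen's inequality, $\psi$ has an envelope with
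\[
 \E[\alpha\psi^{*4}]\le C\,\E\big[\one\{Y\in E_T\}p^{-1/2}(1+\|\xi\|^2+\|\xi'\|^2)^4e^{\|Z'\|^2/5}\big].
\]
This is bounded by the Cauchy--Schwarz inequality, since $\E[\one\{Y\in E_T\}p^{-1}]=1$ and $2/5<1/2$.

Finally, \eqref{eq:positive} follows from \eqref{eq:parts} and $\Lambda_1\le(1-\sigma)\Lambda_1+d\sigma a/2$.
\end{proof}

\begin{lemma}\label{lem:tails}
There is a compact set $\K=\{\pi\ge u_0\}$ containing $B(0,r_0)$ such that
\[
 \sigma(a+b)\preceq C\ell,\qquad\text{where }\ell=\sigma a\,\one_\K(x).
\]
Moreover, for every $\epsilon>0$ there is $u>0$ with $\sigma a\,\one\{\pi(x)<u\}\preceq\epsilon$.
\end{lemma}
\begin{proof}
For $0<t<\min_{\|x\|\le r_0}\pi(x)$, the set $E_t$ is bounded and has a $C^1$ boundary with outer normal $\mathbf n=-\nabla\pi/\|\nabla\pi\|$. We claim that it lies in a closed ball with centre $o_t$ and radius $r_t$ such that the field $\mathbf f_t(y)=(y-o_t)/r_t$ satisfies $\mathbf f_t\cdot\mathbf n\ge c$ on $\partial E_t$.

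If $d=1$, take the interval $E_t$ itself. If $d\ge2$, take $o_t=0$ and $r_t=\sup_{y\in E_t}\|y\|$; compare \cite[Lemma 22]{saksman-vihola}. Outside $B(0,r_0)$, by \eqref{eq:cone}, $\pi$ decreases along every path whose unit tangent is within $\epsilon_0/2$ of the outward direction. A logarithmic spiral followed by a ray joins $y\in\partial E_t$ in this way to any point of norm at least $C\|y\|$. Hence $r_t\le C\|y\|$, and the claim follows from \eqref{eq:cone}. In both cases $r_t\uparrow\infty$ as $t\downarrow0$.

Let $x\in E_t$. Use the divergence theorem, write $\mathbf f_t(y)=\mathbf f_t(\frac{x+y}2)+\frac{y-x}{2r_t}$, and discard a non-positive term. This gives
\[
 c\int_{\partial E_t}g_R(y-x)\,\ud S(y)
 \le\int_{E_t}\Big(\frac d{r_t}-\mathbf f_t\big(\tfrac{x+y}2\big)\cdot R^{-1}(y-x)\Big)g_R(y-x)\,\ud y.
\]
For small $u$, integrate over $t<\min\{\pi(x),u\}$ and divide by $\pi(x)$. By the coarea formula, $b_u=\E[\|\nabla_y\alpha\|\one\{\pi(Y)<u\}]$ satisfies $cb_u\le da/r_u+\E[\alpha\psi]$, where
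\[
 \psi(x,y,R)=-\frac1{\pi_{xy}}\int_0^{\min\{\pi_{xy},u\}}\mathbf f_t\big(\tfrac{x+y}2\big)\,\ud t\cdot R^{-1}(y-x).
\]
This function is antisymmetric. In the integral $x,y\in E_t$, so $\|\mathbf f_t(\frac{x+y}2)\|\le1$. Since $\sigma\le s_-$, the product $\sigma\psi$ has the envelope $C\|Z\|$. Thus $\sigma b_u\preceq Cr_u^{-1}\sigma a$.

Next let $a_u=\E[\alpha\one\{\pi_{xY}<u\}]$. The contours below the level $u$ are null sets, so
\[
 a_u=2\,\E\big[\alpha\one\{\pi(Y)<\min\{\pi(x),u\}\}\big]
 +\E\big[\alpha\one\{\pi_{xY}<u\}\operatorname{sign}(\pi(Y)-\pi(x))\big].
\]
The first term is at most $2b_u/\epsilon_0$ by \eqref{eq:cone}, and the second is balanced. Therefore
\[
 \sigma(a_u+b_u)\preceq C_1r_u^{-1}\sigma a,
\]
with $C_1$ independent of $u$. The last claim follows since $a\one\{\pi(x)<u\}\le a_u$. For the first, choose $u_0$ with $C_1/r_{u_0}\le1/2$, and note that $a+b\le a_{u_0}+b_{u_0}+Ca\one_\K$, because $\nabla\log\pi$ is bounded on $\K$.
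\end{proof}

\begin{lemma}\label{lem:core}
For every $N\ge1$ there is $C_N$ such that $s_+\one\{x\in\K,\,s_+\le N\}\preceq C_N\Gamma$.
\end{lemma}
\begin{proof}
We first treat the points where the proposal detects the slope of $\pi$. Let $B$ be bounded, $\epsilon>0$, $\lambda=\|R^{1/2}\nabla\pi(x)\|$ and
\[
 A=\{(x,R):x\in B,\ \lambda\ge\epsilon s_+\}.
\]
In the notation of Lemma \ref{lem:positive}, $\Lambda_1^+\ge\E\|p\mu\|^2$. Restrict this expectation to $T>\pi(x)-\lambda$ and use Jensen's inequality. On $A$, for small $s_+$,
\[
 \Lambda_1^+\ge\frac\lambda{\pi(x)}\Big\|\E\Big[\xi'\Big[1+\frac{\pi(Y)-\pi(x)}\lambda\Big]_0^1\Big]\Big\|^2,
\]
where $[\,\cdot\,]_0^1$ is truncation to $[0,1]$. Let $e=R^{1/2}\nabla\pi(x)/\lambda$. As $s_+\to0$, the difference $(\pi(Y)-\pi(x))/\lambda-e\cdot Z$ tends to zero in probability, uniformly on $A$. So the norm tends to $\P(-1<e\cdot Z<0)/\sqrt2$, and $\Lambda_1^+\ge cs_+$ on $A$ for small $s_+$. The set $A$ is invariant under scaling of $R$, so \eqref{eq:positive} yields
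\begin{equation}\label{eq:slope}
 s_+\one_A\one\{s_+\le2N\}\preceq C\Gamma.
\end{equation}

We now compare $\K$ with such a set $A$ by transporting mass along lines. Let $B_1$ be a closed ball containing the unit neighbourhood of $\K$, and $B_2$ a ball outside which $\pi\le\frac12\min_{B_1}\pi$. On a line $L$ that meets $B_1$, the density varies by at least $\frac12\min_{B_1}\pi$ within $B_2$. As $\nabla\pi$ is bounded on $B_2$, there is $\epsilon_1>0$ such that every such line, with direction $e$, meets
\[
 G_e=\{x\in B_2:|e\cdot\nabla\pi(x)|\ge2\epsilon_1\}
\]
in length at least $\epsilon_1$. Put $f_e=\one_{B_1}-\frac{|L\cap B_1|}{|L\cap G_e|}\one_{G_e}$ on these lines, and $f_e=0$ on the other lines with direction $e$. Then $\zeta_e(x)=\int_{-\infty}^0f_e(x+te)\ud t$ is uniformly bounded and vanishes outside $B_2$, and $\partial_e\zeta_e=f_e\ge\one_{B_1}-C\one_{G_e}$.

Let $j$ be a smooth radial probability density supported in the unit ball, and put $j_R(z)=(\det R)^{-1/2}j(R^{-1/2}z)$, $c_0=\frac12\int z_1^2j(z)\ud z$ and
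\[
 \mu_R(\ud w)=(\|w\|/s_+-c_0)_+\,j_R(w)\ud w.
\]
On the support of $\mu_R$ we have $\|R^{-1/2}w\|\le1$ and $c_0s_+\le\|w\|\le s_+$. Also $\int\|w\|\mu_R(\ud w)\ge c_0s_+$. Choose $\theta\le1/N$ so small that $\nabla\pi$ changes by at most $\epsilon_1$ within distance $\theta N$ of any point of $B_2$. Let $\chi$ be Lipschitz with $\one_{[0,N]}\le\chi\le\one_{[0,2N]}$, and set
\[
 \psi(x,y,R)=-\frac{\chi(s_+)}{\pi_{xy}\,g_R(y-x)}\int\zeta_{\hat w}\big(\tfrac{x+y}2\big)\,w\cdot\nabla j_{\theta^2R}(y-x)\,\mu_R(\ud w).
\]
This function is antisymmetric. It has a bounded envelope, because $x$, $y$ and $R^{-1/2}(y-x)$ are bounded on its support. Integration by parts shows that the corresponding balanced function is
\[
 V=\frac{\chi(s_+)}{2\pi(x)}\iint\|w\|f_{\hat w}(x+z/2)\,j_{\theta^2R}(z)\,\ud z\,\mu_R(\ud w).
\]
Here $\|z/2\|\le\theta N\le1$. If $x\in\K$, then $x+z/2\in B_1$. If $x+z/2\in G_{\hat w}$, then $\lambda\ge|w\cdot\nabla\pi(x)|\ge c_0\epsilon_1s_+$. Take $B$ to be the closed unit neighbourhood of $B_2$ and $\epsilon=c_0\epsilon_1$. Then $V\ge\chi(s_+)s_+(c\one_\K-C\one_A)$, and \eqref{eq:slope} completes the proof.
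\end{proof}

\section{Local equilibrium}\label{app:equilibrium}

We return to the proposal $Y=x+\Theta R^{1/2}Z$. For a function $f(x,R)$ write
\[
 \bar f(x,R)=\E f(x,\Theta^2R),\qquad \Sigma_n(f)=\sum_{k=2}^n\eta_kf(X_{k-1},R_{k-1}).
\]
Thus $\bar a$ is the probability of a move. Let $t_n=1+\sum_{k\le n}\eta_k$, $n_j=\min\{n:t_n\ge j\}$ and $I_j=\{n_j+1,\dots,n_{j+1}\}$. In pathwise statements, the constants in $O(\cdot)$ may be random.

We often use the following consequence of $\sum\eta_n^2<\infty$ and martingale convergence. Consider a function of $\log\det R$, $\log s_-$ and $\log s_+$ with bounded first and second derivatives. Its value at $R_n$ is almost surely, up to $O(1)$, the sum of the conditional means of the first order increments given by \eqref{eq:increments}. For instance,
\begin{equation}\label{eq:drifts}
 D(R_n)=\Sigma_n(\bar\delta)+O(1),\qquad \log\det R_n=\Sigma_n(\bar a-\alpha_*)+O(1).
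\end{equation}

The next lemma lets us pass from almost every initial value to every initial value.

\begin{lemma}\label{lem:null}
If $\mathcal N_n\subset\R^d\times\Sp$ are Lebesgue null sets, then almost surely $(X_n,R_n)\notin\mathcal N_n$ for infinitely many $n$.
\end{lemma}
\begin{proof}
\emph{Step 1: some proposal is accepted.} On the contrary event, $\sum_n\bar a(X_1,R_n)<\infty$ by the conditional Borel--Cantelli lemma. Then \eqref{eq:increments} gives $s_+(R_n)\to0$, so $\bar a(X_1,R_n)\to1$, a contradiction. After the first acceptance $X_n$ is one of the proposals, so it almost surely avoids any given null set.

\emph{Step 2: the event $\{\bar a(X_n,R_n)\to1\}$ is null.} On this event $s_-(R_n)\to\infty$ by \eqref{eq:increments}. By \eqref{eq:cone}, the set $\{y:|\log\pi(y)-\log\pi(x)|\le1\}$ meets each ray in length at most $r_0+2/\epsilon_0$. By Lemma \ref{lem:pointwise}(iv), the conditional probability of proposing a point in it tends to zero. So does the probability of proposing a point of still lower density, since $\bar a\to1$. Let $\Delta_k=\min\{1,\log\pi(X_k)-\log\pi(X_{k-1})\}$. As $\alpha\log(1/\alpha)\le1-\alpha$, the conditional means of $\Delta_k$ tend to one. Their conditional second moments are bounded, because $\alpha\log^2\alpha$ is. The strong law for martingales gives $\log\pi(X_n)\to\infty$, but $\pi$ is bounded.

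\emph{Step 3: regular rejections.} Call the rejection of $Y$ \emph{regular} if $(Y-x)\cdot\nabla\pi(Y)\ne0$, and let $\rej(x,R)$ be the probability of a regular rejection. We show that $\rej(X_n,R_n)\to0$ implies $\bar a(X_n,R_n)\to1$.

By Fubini's theorem, for $x$ outside a null set, the other rejections almost surely occur at critical points of $\pi$. These lie in $B(0,r_0)$, and can be rejected only from $x\in\K$. For such non-exceptional $x$ we therefore have $1-\bar a\le\rej+C\one_\K/s_+$.

If $x\in\K$ and $s_+\le N$, put $f(r)=1-\alpha(x,x+rR^{1/2}v)$. Then $f(0)=0$ and $f$ is uniformly Lipschitz on $[0,N]$, so $f(r)^2\le C_N\int_0^Nf\,\one\{f'\ne0\}$ for $r\le N$. The variable $\Theta\|Z\|$ is independent of $v$, and its density is bounded below on $[\epsilon,N]$. Hence
\[
 1-\bar a\le\P(\Theta\|Z\|>N)+\big(C_N\epsilon+C_{N,\epsilon}\rej\big)^{1/2}.
\]
Letting $n\to\infty$, $\epsilon\to0$ and $N\to\infty$ in these two bounds proves the implication. By Step 2, $\limsup_n\rej(X_n,R_n)>0$ almost surely.

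\emph{Step 4: runs.} We have $|\rej(x,R)-\rej(x,R')|\le\|g_R-g_{R'}\|_1\le C\rho(R,R')$. If $\rej(X_n,R_n)\ge\epsilon$ and $n$ is large, the next $d$ steps are thus all regular rejections with probability at least $(\epsilon/2)^d$. By the conditional Borel--Cantelli lemma, infinitely many such runs occur.

On a regular rejection at step $k$, the conditional law of $(v_k,\alpha_k)$ is absolutely continuous, because $\alpha_k$ has non-zero derivative along the ray of the proposal. So is the law of $z_k=|\eta_k(\alpha_k-\alpha_*)|^{1/2}R_{k-1}^{1/2}v_k$. On a run, $X_{n+d}=X_n$ and $R_{n+d}=R_n+\sum_{k=n+1}^{n+d}\pm z_kz_k^T$. For each choice of signs, this sum is a submersion wherever the $z_k$ are linearly independent. So, on a run, the law of $R_{n+d}$ given the process up to time $n$ is absolutely continuous. By Step 1, the section of $\mathcal N_{n+d}$ at $X_n$ is null for all large $n$, and the claim follows.
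\end{proof}

\begin{proposition}\label{prop:equilibrium}
Let $\mathcal H_n=\Sigma_n\big(\overline{\Lambda_1^+}\big)+D(R_n)+\log t_n$. If $V$ is balanced and $V_k=\bar V(X_k,R_k)$, then almost surely
\[
 \mathrm{(a)}\ \ \Sigma_n(\bar V)=o(\mathcal H_n),\qquad
 \mathrm{(b)}\ \ \sum_{k\in I_j}\eta_kV_{k-1}\to0,\qquad
 \mathrm{(c)}\ \ \frac1n\sum_{k=1}^nV_k\to0.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: a single transition.} Let $\Pi=\pi\otimes m$, and let $\|\cdot\|_2$ be the norm of $L^2(\Pi)$. Consider a transition $(x,R)\to(X',R')$ with step size $\eta$ so small that $|\tau|=\rho(R,R')\le1/10$. Let $J$ be as in Proposition \ref{prop:jacobian}. Uniformly in $(x,R)$,
\[
 \E J^{-1}=1+\eta\bar\Lambda_1+O(\eta^2),\qquad \E(J^{-1}-1)^2=O(\eta^2).
\]
For $0\le F\in L^2(\Pi)$ put $F'=F(X',R')$ and $G(x,R)=\E F'$. Proposition \ref{prop:jacobian}, applied for fixed $(x,Y,\Theta)$, and the invariance of $\pi$ under each Metropolis kernel give
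\[
 \int\E[JF'^2]\,\ud\Pi=\|F\|_2^2.
\]
Since $G^2\le\E[J^{-1}]\,\E[JF'^2]$, we have $\|G\|_2\le C\|F\|_2$. Put $A_1=J^{-1/2}G$, $A_2=J^{1/2}F'$ and $\mathcal D=\int\E(A_1-A_2)^2\ud\Pi$. Expanding the square yields
\begin{equation}\label{eq:dissipation}
 \int G^2(1-\eta\bar\Lambda_1)\,\ud\Pi+\mathcal D\le(1+C\eta^2)\|F\|_2^2.
\end{equation}

Let $\psi$ represent $V$, and put $\psi_0=\psi(x,Y,\Theta^2R)$ and $\psi_1=\psi(x,Y,\Theta^2R')$. Let $\iota$ be the indicator of acceptance. The same change of variables, followed by an exchange of $x$ and $Y$, gives
\[
 \int\E[\iota A_2^2\psi_1]\,\ud\Pi=-\int F^2\bar V\ud\Pi,\qquad
 \int\E[\iota A_2^2\psi_1^2]\,\ud\Pi\le C\|F\|_2^2.
\]
The envelope and the Cauchy--Schwarz inequality give $\E[\iota J^{-1}\psi_1^2]\le C$ and $\E[\iota|\psi_0-J^{-1}\psi_1|]\le C\eta$. Therefore
\begin{align*}
 \int(G^2+F^2)\bar V\ud\Pi
 &=\int\E\big[\iota(A_1-A_2)(A_1+A_2)\psi_1+\iota G^2(\psi_0-J^{-1}\psi_1)\big]\ud\Pi\\
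 &\le C\mathcal D^{1/2}\|F\|_2+C\eta\|F\|_2^2.
\end{align*}
Multiplied by $\lambda\in[0,1]$, the last line is at most $\mathcal D+C(\lambda^2+\eta^2)\|F\|_2^2$. Add \eqref{eq:dissipation} and use that $\bar V$ and $\bar\Lambda_1$ are bounded. We obtain
\begin{equation}\label{eq:onestep}
 \int G^2e^{\lambda\bar V-\eta\bar\Lambda_1}\ud\Pi\le e^{C(\lambda^2+\eta^2)}\int F^2e^{-\lambda\bar V}\ud\Pi.
\end{equation}

\emph{Step 2: iteration.} Start the process at a large time $n_*$ from a positive density in $L^2(\Pi)$, and let all sums begin after $n_*$. The function
\[
 F_0(R)=e^{-d^2D(R)}/(1+|\log\det R|)
\]
is in $L^2(\Pi)$. Indeed, under $m$ the log-eigenvalues $l_1\ge\dots\ge l_d$ have density proportional to $\prod_{i<j}\sinh\frac{l_i-l_j}2$, and $l_1-l_d\le D$. For deterministic $\lambda_k\in[0,1]$, iterating \eqref{eq:onestep} gives
\[
 \E\Big[F_0(R_n)\exp\Big(\frac12\sum_{k\le n}\lambda_k(V_{k-1}+V_k)-\frac12\Sigma_n(\bar\Lambda_1)\Big)\Big]
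 \le C\exp\Big(C\sum_{k\le n}\lambda_k^2\Big).
\]
If $(\lambda_k)$ has total variation at most two, replacing $V_k$ by $V_{k-1}$ changes the exponent by a bounded amount. By Markov's inequality, outside an event of probability $Ce^{-u}$,
\begin{equation}\label{eq:master}
 \sum_{k\le n}\lambda_kV_{k-1}\le\frac12\Sigma_n(\bar\Lambda_1)+d^2D(R_n)+\log(1+|\log\det R_n|)+C\sum_{k\le n}\lambda_k^2+u.
\end{equation}
By \eqref{eq:increments}, the quantities $\Sigma_n(\bar\Lambda_1)$, $D(R_n)$ and $\log\det R_n$ are $O(t_n)$, and they vary by $O(1)$ on each $I_j$. We apply \eqref{eq:master} and the Borel--Cantelli lemma three times.

For (a), take $\lambda_k=\eta_k$, $n=n_j$ and $u=2\log j$. Almost surely, for all $n$,
\[
 \Sigma_n(\bar V)\le\tfrac12\Sigma_n(\bar\Lambda_1)+d^2D(R_n)+3\log t_n+O(1).
\]
The coefficients do not depend on $V$. Replace $V$ by the balanced function $\pm NV+\frac12(\Lambda_1-\Lambda_1^+)$. Since $\mathcal H_n\to\infty$, we get $\limsup|\Sigma_n(\bar V)|/\mathcal H_n\le3d^2/N$ for every integer $N$.

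For (b), note that $\eta_nt_n\to0$ by Kronecker's lemma, so $j\eta_{n_j}\to0$. Take $\lambda_k=(j/\eta_{n_j})^{1/2}\eta_k\one\{k\in I_j\}$, $n=n_{j+1}$ and $u=j$. Then $\lambda_k\le1$ for large $j$, and $\sum\lambda_k^2\le2j$. Applying \eqref{eq:master} to $\pm V$ shows that the sum in (b) is $O((j\eta_{n_j})^{1/2})$.

For (c), take $\lambda_k=n^{-1/4}$ and $u=n^{1/2}$. Since $t_n=O(n^{1/2})$, we get $\sum_{k\le n}V_k=O(n^{3/4})$.

\emph{Step 3: arbitrary initial values.} Let $\mathcal N_n$ be the set of states from which the process started at time $n$ violates (a), (b) or (c) with positive probability. By Step 2, $\mathcal N_n$ is null for all large $n$. The three statements do not depend on any finite initial segment, so Lemma \ref{lem:null} and the Markov property complete the proof.
\end{proof}

\section{Proofs of stability and convergence}\label{app:proofs}

\begin{proposition}\label{prop:recurrence}
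Almost surely, $(X_n,R_n)$ visits some compact subset of $\R^d\times\Sp$ infinitely often.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:equilibrium}(a), $f\preceq g$ implies $\Sigma_n(\bar f)\le\Sigma_n(\bar g)+o(\mathcal H_n)$ almost surely. We use countably many such relations and argue pathwise. Put $L_n=\Sigma_n(\bar\ell)+\log t_n$.

\emph{Step 1: everything is controlled by $L_n$.} Lemmas \ref{lem:pointwise}(iii) and \ref{lem:tails} give $\delta+\Gamma\preceq C\ell$. By \eqref{eq:positive}, also $\delta+\frac2{d+2}\Lambda_1^+\preceq C\ell$. With \eqref{eq:drifts} this yields
\begin{equation}\label{eq:budget}
 D(R_n)+\Sigma_n\big(\overline{\Lambda_1^+}\big)\le C\Sigma_n(\bar\ell)+o(\mathcal H_n).
\end{equation}
Hence $\mathcal H_n=O(L_n)$. Since $D\ge0$, it follows that
\begin{equation}\label{eq:controlled}
 \Sigma_n(\bar\Gamma)\le O(L_n),\qquad \Sigma_n\big(\overline{\sigma a}+\overline{\sigma b}\big)=O(L_n).
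\end{equation}

\emph{Step 2: $\Sigma_n(\sigma)=O(L_n)$.} The ratio $\sigma(\theta^2R)/\sigma(R)$ lies between $1$ and $\theta$, and $\kappa$ is scale invariant. Discard extreme values of $\Theta$ of total probability at most $\epsilon$, and use Lemma \ref{lem:pointwise}(i). For every $\epsilon>0$ we get
\begin{equation}\label{eq:discard}
 \sigma\bar a\le\epsilon\sigma+C_\epsilon\overline{\sigma a},\qquad
 1-\bar a\le\epsilon+C_\epsilon\kappa^{d+1}\big(\sigma+\overline{\sigma b}\big).
\end{equation}
By \eqref{eq:increments}, the first order increment of $\log(1+s_-)$ has conditional mean at most $\frac12\eta\sigma(\bar a-\alpha_*/d)$. This function is non-negative, so $\frac{\alpha_*}d\Sigma_n(\sigma)\le\Sigma_n(\sigma\bar a)+O(1)$. Now use \eqref{eq:discard} with $\epsilon<\alpha_*/d$, and \eqref{eq:controlled}.

\emph{Step 3: $\Sigma_n(\omega)=O(L_n)$, where $\omega=\sigma^\beta\kappa^{-d-1}\le1$.} The first order increment of $\omega$ is $\frac12\eta\omega(\alpha-\alpha_*)v^TQv$, with
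\[
 Q=\beta(1-\sigma)P_-+(d+1)(P_--P_+).
\]
As $\tr Q=\beta(1-\sigma)$ and $\|Q\|\le d+2$, its conditional mean is at least
\[
 \tfrac12\eta\omega\big[(1-\alpha_*)\beta(1-\sigma)/d-(d+2)(1-\bar a)\big].
\]
Since $\omega$ is bounded, $\Sigma_n(\omega)\le C\Sigma_n(\sigma+\omega(1-\bar a))+O(1)$. By \eqref{eq:discard}, $\omega(1-\bar a)\le\epsilon\omega+C_\epsilon(\sigma+\overline{\sigma b})$. Choose $\epsilon$ small, and use Step 2 and \eqref{eq:controlled}.

\emph{Step 4: if the path eventually leaves every compact set, then $\Sigma_n(\bar\ell)=o(L_n)$.} By Lemma \ref{lem:pointwise}(ii), $\ell\le C\one_\K\sigma\min\{1,1/s_+\}$. Put $\ell_1=\one_\K\E\min\{1,\Theta s_+\}$. Then \eqref{eq:theta} gives
\[
 \bar\ell\le C\sigma/s_+,\qquad \bar\ell\le C\ell_1/\kappa,\qquad \ell_1\le Cs_+^{2\beta}.
\]
Fix integers $N,N'\ge1$, and split the times with $x\in\K$ into three classes.
\begin{enumerate}[(1)]
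\item The times with $s_+>N$ contribute at most $CN^{-1}\Sigma_n(\sigma)$ to $\Sigma_n(\bar\ell)$.
\item If $s_+\le N$, then $\ell_1\le C\one_\K\E[\Theta s_+\one\{\Theta s_+\le2N\}]$ by \eqref{eq:theta}. By Lemma \ref{lem:core} and \eqref{eq:controlled}, the times with $s_+\le N$ and $\kappa>N'$ contribute $O(L_n)/N'$, with a constant that depends on $N$ but not on $N'$.
\item Along the times with $x\in\K$, $s_+\le N$ and $\kappa\le N'$, we must have $s_+\to0$. There $\omega\ge cs_+^\beta$, so $\bar\ell=o(\omega)$. By Step 3 these times contribute $o(L_n)$.
\end{enumerate}
Divide by $L_n$, use Step 2, and let $n$, $N'$ and $N$ tend to infinity in this order.

\emph{Step 5: contradiction.} On such a path $L_n\sim\log t_n$. By \eqref{eq:budget}, $D(R_n)=o(\log t_n)$, so $\max_{k\le n}\kappa(R_k)=t_n^{o(1)}$. Then \eqref{eq:discard} gives
\[
 \Sigma_n(1-\bar a)\le\epsilon t_n+t_n^{o(1)}O(\log t_n)
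\]
for every $\epsilon>0$. By \eqref{eq:drifts}, $\log\det R_n\sim(1-\alpha_*)t_n$. Thus $s_-(R_n)\to\infty$ and $\Sigma_n(\sigma)\sim t_n$, which contradicts Step 2.
\end{proof}

Let $M_R$ be the Metropolis kernel with the proposal $x+\Theta R^{1/2}Z$.

\begin{lemma}\label{lem:average}
Let $g(x,R)$ be bounded, measurable and Lipschitz in $\rho$ uniformly in $x$. Suppose that it vanishes for $R$ outside a compact set $\mathcal K\subset\Sp$, and that $\int g(x,R)\pi(x)\ud x=0$ for all $R$. Then, almost surely,
\[
 \max_{n\in I_j}\Big|\sum_{k=n_j+1}^n\eta_kg(X_{k-1},R_{k-1})\Big|\to0,\qquad
 \frac1n\sum_{k=1}^ng(X_k,R_k)\to0.
\]
\end{lemma}
\begin{proof}
Write $Mg(x,R)=\int M_R(x,\ud y)g(y,R)$. In total variation, $\|M_R(x,\cdot)-M_{R'}(x,\cdot)\|\le C\rho(R,R')$. So $\tilde g=\sum_{i<N}M^ig$ is bounded and Lipschitz, and $g=(\tilde g-M\tilde g)+M^Ng$. At $(X_{k-1},R_{k-1})$, the term $\tilde g-M\tilde g$ is the sum of three parts: the telescoping term $\tilde g(X_{k-1},R_{k-1})-\tilde g(X_k,R_k)$, a term of order $\eta_k$, and the bounded martingale difference $\tilde g(X_k,R_{k-1})-M\tilde g(X_{k-1},R_{k-1})$. Both claims therefore hold for $\tilde g-M\tilde g$.

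By Lemma \ref{lem:pointwise}(i), $\overline{\sigma a}\ge c$ on $\R^d\times\mathcal K$. Given $\epsilon>0$, Lemma \ref{lem:tails} thus provides $u>0$ and a balanced $V$ with $\one\{\pi(x)<u,R\in\mathcal K\}\le\epsilon+\bar V$. Let $\Delta_N(x,R)=\|M_R^N(x,\cdot)-\pi\|$. Then
\[
 |M^Ng|\le\|g\|_\infty\Big(\epsilon+\bar V+\sup_{\pi(x)\ge u,\,R\in\mathcal K}\Delta_N(x,R)\Big).
\]
By Proposition \ref{prop:equilibrium}(b) and (c), it suffices to show that the supremum tends to zero as $N\to\infty$; compare \cite[Proposition 2]{chotard}. An irreducible aperiodic Metropolis chain converges in total variation from every point \cite{tierney}, so $\Delta_N\downarrow0$ pointwise. On the set in question,
\[
 \Delta_N(x,R)\le(1-c)\Delta_{N-1}(x,R)+C\int\Delta_{N-1}(y,R)\pi(y)\ud y,
\]
so the convergence is uniform in $x$. The supremum over $x$ is continuous in $R$, and Dini's theorem gives uniformity in $R$.
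\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) Write $R_k=R_{k-1}+\eta_k(h(R_{k-1})+\mathcal E_k)$, and let $\chi$ be a smooth function with compact support in $\Sp$. Then $\chi(R_{k-1})\mathcal E_k$ is a bounded martingale difference plus $\chi(H-h)$ evaluated at $(X_{k-1},R_{k-1})$. Lemma \ref{lem:average} applies to the entries of $\chi(H-h)$, as one sees by writing $H$ as an integral over $w$ in \eqref{eq:map}. Hence, almost surely,
\begin{equation}\label{eq:noise}
 \max_{n\in I_j}\Big\|\sum_{k=n_j+1}^n\eta_k\chi(R_{k-1})\mathcal E_k\Big\|\to0,
\end{equation}
simultaneously for a sequence of functions $\chi$ that eventually equal one on each compact set.

By Proposition \ref{prop:recurrence}, $R_n$ visits infinitely often a set $\mathcal K$ as in Theorem \ref{th:potential}(iii). Choose $\chi$ equal to one on a neighbourhood of $\bigcup_{0\le t\le T+1}\mathcal R_t(\mathcal K)$. By \eqref{eq:noise} and Gronwall's inequality, along the times $n$ with $R_n\in\mathcal K$,
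\[
 \max_{k\ge n:\ t_k-t_n\le T+1}\|R_k-\mathcal R_{t_k-t_n}(R_n)\|\to0.
\]
So, if $n$ is large and $R_n\in\mathcal K$, the sequence stays in the support of $\chi$ until the first $k$ with $t_k\ge t_n+T$, and then $R_k\in\mathcal K$. By induction it never leaves the support of $\chi$.

(ii) Apply Lemma \ref{lem:average} to $\chi(R)(f(x)-\int f\pi)$, and use (i).

(iii) We use the drift function of \cite{jarner-hansen}. Fix a compact $\mathcal K\subset\Sp$. For $s\in(0,1)$, $W_s=\pi^{-s}$ and $\Delta=\log\pi(Y)-\log\pi(x)$,
\[
 \frac{M_RW_s(x)}{W_s(x)}-1=\E\big[\min\{1,e^\Delta\}(e^{-s\Delta}-1)\big]\le1.
\]
As $\|x\|\to\infty$, super-exponential decay and Lemma \ref{lem:pointwise}(iv) give $|\Delta|\to\infty$ in probability, and the cone in Lemma \ref{lem:pointwise}(i) gives $\P(\Delta\ge0)\ge c$. Both hold uniformly in $R\in\mathcal K$. Hence $M_RW_s\le(1-c)W_s+C$ for $R\in\mathcal K$.

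Take $p<s<s'<1$, and kill the process when $R_n$ leaves $\mathcal K$. The means of $W_{s'}(X_n)$ are then bounded. The drift inequality bounds $c\sum_{k\le n}W_s(X_k)$ by $Cn$ plus a martingale whose increments are bounded in $L^{s'/s}$. Since $s'/s>1$, this martingale is almost surely $o(n)$. By (i), $\limsup_nn^{-1}\sum_{k\le n}W_s(X_k)<\infty$ almost surely. As $f/W_s\to0$ at infinity, the claim follows from (ii) by truncation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:convergence}]
By Theorem \ref{th:main}(i), the sequence $(R_n)$ is precompact in $\Sp$, and \eqref{eq:noise} holds without $\chi$. Its interpolation is therefore a precompact asymptotic pseudotrajectory of the flow $\mathcal R_t$ \cite[Proposition 4.1]{benaim}. The limit set of such a trajectory is compact and connected. It consists of equilibria if the flow has a strict Lyapunov function whose values at the equilibria form a set with empty interior \cite[Theorem 5.7 and Proposition 6.4]{benaim}. The function $-\Psi$ has these properties by Theorem \ref{th:potential}(i) and Sard's theorem. Finally, the mean acceptance rate equals $\alpha_*+\tr(R_n^{-1}h(R_n))$, and the last claim follows from Theorem \ref{th:elliptic}.
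\end{proof}

\end{document}
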